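# The Running-Time Cost of Presburger Ownership Terms for Permuting Nested Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara et al. introduced ownership terms, which let the ownership of an inner array depend on its index in the outer array. When the rows of a matrix have different lengths, its type therefore records where each row is. We ask what this costs a program that permutes the $n$ rows of a triangular matrix and keeps full ownership of them. We assume that ownership guards and the permutation are Presburger-definable, and that references are nested at most two deep.

We prove a decidable dichotomy. If the geometric mean of the absolute slopes of the permutation tends to 1, a well-typed program performs it in place in $O(n)$ steps. Otherwise, for infinitely many $n$, every well-typed program that points to at most $s$ rows from outside the outer array needs $\Omega(n\log(2n/s))$ steps, and this bound is attained. In the second case, with constant $s$ and bounded stack depth, time $O(n^{1+\varepsilon})$ is attainable for every $\varepsilon>0$, but $n^{1+o(1)}$ is not. The perfect shuffle, which untyped code performs in place in linear time, falls in the second case.

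## 1 Introduction

Ownership refinement types make strong updates sound by tracking which pointer may access each memory cell. ConSORT [3] attaches a fraction to each pointer, and Tanaka et al. [2] let the fraction vary with an array index. Fujiwara et al. [1] let it vary with the indices of enclosing arrays as well. Their motivating example builds a triangular matrix whose inner ownership is

$$0\le i<n\ \wedge\ 0\le j<n-i\ \Rightarrow\ 1 .$$

Any such system rejects some safe programs, and the usual remedy is to rewrite them. In this paper, we ask whether the rewritten program may have to be asymptotically slower.

Consider moving the rows of the triangular matrix. No two rows have the same length, so a type that retains all the ownership must say where every row is. This obligation comes from memory safety alone and arises even without assertions. Our motivating example is the *perfect shuffle*:

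```
before:  r0 r1 r2 r3 r4 r5 r6 r7
after:   r0 r4 r1 r5 r2 r6 r3 r7
```

Both arrangements have ownership terms in Presburger arithmetic, a logic that contains every instance of the inference templates of [1]. The shuffle can be done in place in linear time [4, 5]. The known linear-time algorithms, however, pass through complicated arrangements, such as a partly traversed cycle of $i\mapsto 2i \bmod 3^k$. One might hope for another linear-time algorithm with simple types, perhaps using recursion to hide the complicated part in the callers. We show that none exists.

The obstruction is a quantity that we call *stretch*: the sum, over all rows, of the logarithm of the absolute slope of the permutation at that row. The shuffle has slope 2 throughout, so its stretch is $n\log 2$. Stretch is almost additive under composition. We prove that a program with Presburger types can accumulate much of it only by moving the same rows many times.

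### Contributions

For programs with Presburger ownership guards and references of depth at most two, we determine the cost of every Presburger-definable permutation of the rows (Theorem 3.4).

- Permutations of bounded stretch take linear time. They are exactly the products of finitely many definable involutions.
- All others take $\Theta(n\log n)$ time in place, on an arithmetic progression of sizes. We give the full trade-off with the number of rows held outside the array.
- With bounded stack depth, each in-place implementation of such a permutation takes $\Omega(n^{1+\varepsilon})$ time for some $\varepsilon>0$, and exponents arbitrarily close to 1 are attainable.

The lower bounds allow arbitrary refinement predicates, ghost integer parameters, integer scratch arrays, fractions, and `alias` expressions. The $n\log n$ bound also allows arbitrary recursion.

### Organization

Section 2 recalls the calculus and defines the problem. Section 3 introduces stretch and states the main theorem. Sections 4 and 5 give the lower and upper bounds. Sections 6–8 discuss the assumptions, review related work, and conclude. Deferred proofs are in the Appendix.

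## 2 Target Language and Type System

### 2.1 Types and Runtime Invariants

We use the calculus of [1] unchanged. It has first-order recursive functions, integer subtraction and sign tests, allocation, reads, writes, pointer arithmetic $\boxplus$, assertions, and dynamically checked `alias` expressions. A configuration $\langle H,R,e\rangle$ consists of a heap, a register file, and an expression.

The type $\Pi i.(\tau\ \mathbf{ref}^{\,r})$ gives a pointer ownership $r$ of the cell at offset $i$, whose content has type $\tau$. The ownership term $r$ is a finite list of guarded rational constants. Guards may mention integer variables and enclosing indices. Reading requires positive ownership, and writing requires ownership 1. Inner ownership must vanish wherever outer ownership does.

The typing judgment is $\Theta\mid\Gamma\vdash e:\tau\Rightarrow\Gamma'$, where $\Theta$ assigns one type to each function. We say that $\Gamma$ *fits* $(H,R)$ if the invariants $\mathbf{SAT}$ and $\mathbf{ConOwn}$ of [1] hold. Thus values satisfy their types, positively owned cells exist, and the total ownership of each cell is at most 1. Besides inversion and substitution, we use the following facts from the soundness proof.

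**Fact 2.1** ([1, Appendix B]). Let the function definitions be well typed, let $\Gamma$ fit $(H,R)$, and let $\Theta\mid\Gamma\vdash e:\tau\Rightarrow\Gamma'$.

1. If $\langle H,R,e\rangle\to\langle H',R',e'\rangle$, then some $\Gamma_1$ fits $(H',R')$, types $e'$ with the same $\Theta,\tau,\Gamma'$, and owns no more of any cell of $H$ than $\Gamma$ did. If the step writes a cell, then $\Gamma$ owns that cell fully.
2. If $e$ is a variable $z$ and $x$ is fresh, then $(\Gamma',x:\tau)$ fits $(H,R\{x\mapsto R(z)\})$ and owns no more than $\Gamma$.
3. If $\Gamma\le\Gamma_1$, then $\Gamma_1$ fits $(H,R)$ and owns no more than $\Gamma$.
4. A satisfied binding stays satisfied, with the same ownership map, after a fresh register is added, an array is allocated, or a cell that it does not own is written.

The ownership inequalities are not in the statement of the Preservation lemma of [1]. They are established case by case in its proof, which derives $\mathbf{ConOwn}$ from them.

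### 2.2 Row Permutations and Their Cost

Write $[n]=\{0,\dots,n-1\}$. For an interval $I$ and a length function $\lambda$, put

$$\mathrm{Jag}(I,\lambda)=\Pi i.\Big(\Pi j.\big(\mathbf{int}\ \mathbf{ref}^{\,i\in I\wedge 0\le j<\lambda(i)\Rightarrow1}\big)\ \mathbf{ref}^{\,i\in I\Rightarrow1}\Big).$$

The *input matrix* of size $n$ has an outer array, the *spine*, whose $n$ cells are the *slots*. Slot $i$ points to the start of *row* $i$, a separate integer array of length $n-i$.

*Definable* always means definable in Presburger arithmetic. A family $\pi=(\pi_n)_{n\ge1}$ of permutations of $[n]$ is definable if the set of triples $(n,i,\pi_n(i))$ is.

**Definition 2.2.** An *implementation* of $\pi$ is a set of function definitions, well typed under some $\Theta$, with the following properties.

1. All guards in the ownership terms of $\Theta$ are Presburger formulas, and all reference types are nested at most two deep.
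2. A distinguished function $f$ has type
$$\big\langle n:\{\nu:\mathbf{int}\mid\nu>0\},\ p:\mathrm{Jag}([n],\,i\mapsto n-i)\big\rangle\to\big\langle n:\mathbf{int},\ p:\mathrm{Jag}([n],\,i\mapsto n-\pi_n^{-1}(i))\ \big|\ \mathbf{int}\big\rangle .$$
3. On the input matrix, $f(n,p)$ returns normally, having moved the pointer in each slot $i$ to slot $\pi_n(i)$.

A row is *loose* in a configuration if a pointer into it is held by a free variable of the current expression or by a heap cell outside the spine. Let $s=s(n)$ be the largest number of simultaneously loose rows in the run, or 1 if there are none. A program that only swaps slots has $s\le2$.

A call is *busy* while it waits for a callee, provided that a slot will be written between the callee's return and its own. The *depth* of a run is the largest number of simultaneously busy calls. Tail calls and trailing `alias` expressions do not add to the depth.

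Our lower bounds count only writes to slots. Our upper bounds count all reduction steps.

## 3 Stretch

### 3.1 Segments and Sketches

A *chain* is a finitely supported function $\mathbb Z^2\to\mathbb Z$, and $\|\cdot\|$ is the $\ell^1$ norm. We identify a permutation with the indicator of its graph. A chain is *balanced* if it sums to zero on every horizontal and vertical line. For example, $\alpha-\beta$ is balanced for permutations $\alpha,\beta$ of $[n]$.

**Definition 3.1.** A *segment* with *step* $(a,b)$, where $a\ge1$ and $b\ne0$, is a set of integer points
$$\{(x+at,\ y+bt):0\le t<\ell\}.$$
Its *slope* is $b/a$. A *$K$-sketch* is a list of at most $K$ segments, each with a sign and with $a,|b|\le K$. It denotes the chain $\sum_S\pm\mathbf 1_S$, and its *stretch* is
$$\sum_S\pm|S|\log|b_S/a_S| .$$
For $s\ge1$, a chain $Z$ is *$(K,s)$-tame* if it is within distance $Ks$ of a $K$-sketch. We write $\mathrm{str}(Z)$ for the stretch of such a sketch.

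The choice of sketch matters only up to $O(s)$, by the following lemma.

**Lemma 3.2.** The following hold with constants that depend only on $K$.

1. The stretches of two $K$-sketches at distance $E$ differ by $O(E+1)$.
2. If $\alpha,\beta$ are $(K,s)$-tame permutations of $[n]$, then $\beta\circ\alpha$ is $(O(1),s)$-tame, and $\mathrm{str}(\beta\circ\alpha)=\mathrm{str}(\alpha)+\mathrm{str}(\beta)+O(s)$.

Presburger cell decomposition [8] partitions the domain of a definable function into finitely many cells on which the function is affine. Each fibre of a cell in the last variable is an arithmetic progression with a fixed step and affine bounds. For injections this gives the following.

**Fact 3.3.** Suppose that a Presburger formula $\psi(\bar z,x,y)$ defines a finite partial injection $x\mapsto y$ for every $\bar z$. Then there is a $K$ such that each of these graphs is a disjoint union of at most $K$ segments with steps bounded by $K$.

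If $\bar z$ is a single variable $n$, there is moreover a computable $Q$ with the following property. For each residue $r$ and all large $n=Qm+r$, the list of steps is fixed, and the starting points and lengths are computable integer affine functions of $m$.

### 3.2 The Dichotomy

Fact 3.3 gives exact sketches for a definable family $\pi$, with
$$\mathrm{str}(\pi_n)=m\log q_r+O(1)\qquad(n=Qm+r)$$
for computable positive rationals $q_r$. We call $\pi$ *neutral* if every $q_r$ is 1. Equivalently, its stretch is bounded, or the geometric mean of its absolute slopes tends to 1. Neutrality is therefore decidable.

**Theorem 3.4 (Dichotomy).** Let $\pi$ be a definable family, and consider implementations in the sense of Definition 2.2.

1. If $\pi$ is neutral, it has an implementation with $O(n)$ steps, $s\le2$, and bounded depth.
2. If $\pi$ is not neutral, then for large $n$ in each residue class with $q_r\ne1$:
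   - (a) every implementation writes to slots $\Omega(n\log(2n/s))$ times;
   - (b) every implementation of bounded depth writes to slots $\Omega(n\,(n/s)^{\varepsilon})$ times, for some $\varepsilon>0$ that depends on the implementation.
3. In either case, $\pi$ has implementations with:
   - (a) $s\le s_0(n)$ and $O(n\log(2n/s_0(n)))$ steps, for any function $2\le s_0(n)\le n$ that integer-only code computes in $O(n)$ steps;
   - (b) $s\le2$, bounded depth, and $O(n^{1+\varepsilon})$ steps, for any given $\varepsilon>0$.

The perfect shuffle sends $i$ to $2i$ if $i<\lceil n/2\rceil$, and to $2(i-\lceil n/2\rceil)+1$ otherwise. Its stretch is $n\log2$, so the lower bounds hold for all large $n$. By contrast, shuffling one half of the rows while unshuffling the other half is neutral. In place, the two tasks together take linear time, although either one alone takes $\Omega(n\log n)$.

## 4 Lower Bounds

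The proof of Theorem 3.4(2) first abstracts a run to a tree of permutations. The remaining argument is combinatorial.

**Definition 4.1.** A *$(K,s)$-schedule* for a permutation $\alpha$ of $[n]$ is an ordered tree with at most $K$ children per node and a $(K,s)$-tame permutation $\alpha_v$ of $[n]$ at each node $v$. Leaves carry transpositions, each inner node carries the composite of its children in order, and the root carries $\alpha$. The *size* is the number of leaves. The *depth* is the largest number of edges to non-last children on a path from the root.

**Lemma 4.2 (Extraction).** For every implementation of $\pi$ there is a $K$ with the following property. If $\pi_n\ne\mathrm{id}$ and the run on size $n$ has $T$ slot writes, at most $s\ge1$ loose rows, and depth $d$, then $\pi_n$ has a $(K,s)$-schedule of size at most $2T$ and depth at most $d+1$.

The idea is to match row lengths in the input and output types of a call. This recovers the effect of the call on all but $O(s)$ rows.

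**Lemma 4.3 (Arbitrary depth).** For every $K$ there are $c,C>0$ such that every $(K,s)$-schedule for a permutation $\alpha$ with $F=|\mathrm{str}(\alpha)|\ge Cs$ has size at least $cF\log(F/(Cs))$.

The idea is that a tame permutation splits into only boundedly many independent tame parts that carry stretch. Spreading the stretch over more parts forces them to overlap, and this cost recurs at every scale.

**Lemma 4.4 (Bounded depth).** For every $K$ and $d$ there are $c,C,\varepsilon>0$ such that every $(K,s)$-schedule of depth at most $d$ for a permutation $\alpha$ with $F=|\mathrm{str}(\alpha)|\ge Cs$ has size at least $cF(F/s)^{\varepsilon}$.

*Proof of Theorem 3.4(2).* On the given classes the stretch of $\pi_n$ has absolute value $\Omega(n)$. Comparing $\pi_n$ with the identity by Lemma 3.2(1) shows that it moves $\Omega(n)$ rows. Hence $T=\Omega(n)$, which suffices when $n/s$ is below any fixed constant. When $n/s$ exceeds a sufficiently large constant, the schedule of Lemma 4.2 has $F=\Omega(n)$, and Lemmas 4.3 and 4.4 give the two bounds. ∎

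The lemmas are proved in Appendices A.2–A.5.

## 5 Upper Bounds

### 5.1 Swaps and Exchanges

The following code swaps slot $i$ of $p$ with a different slot $j$ of $q$. The two pointers may be the same variable. Their length functions are $\lambda$ and $\mu$.

```
let u = p ⊞ i in let v = q ⊞ j in  // u: Jag([1],λ(i)), v: Jag([1],μ(j))
let x = *u in let y = *v in        // u, v: Jag([1],0); x, y own the rows
u := y; v := x;                    // u: Jag([1],μ(j)), v: Jag([1],λ(i))
alias(u = p ⊞ i); alias(v = q ⊞ j); ...
```

The four lines use T-AddPtr, T-Deref, T-Assign, and T-AliasAddPtr. Afterwards $p$ and $q$ own their slots again, with the two lengths interchanged. A slot of length 0 may hold `null`.

An *exchange* swaps the slots $x+at$ and $y+bt$ for $0\le t<\ell$, where $a,b$ are constants and the two progressions are disjoint. We implement it by a tail-recursive function with counter $t$. If the initial length function is definable from integer variables $\bar z$, then the length function after $t$ swaps is definable from $\bar z,x,y,t$. This gives the input type of the function, and its instance at $t=\ell$ gives the output type. Each use gets its own copy of the function and passes $\bar z$ as extra arguments. Facts about integers are retained across calls by the copying convention of [1, Section 3.3].

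Division by a constant takes linear time by repeated subtraction. Reversing an interval is an exchange, and a rearrangement of boundedly many consecutive intervals is a bounded product of reversals. All these operations are thus typable and take time linear in the number of slots involved.

### 5.2 Factorization

For an interval $I\subseteq[n]$, the *unshuffle* $U_k(I)$ stably sorts the positions of $I$ by their offset in $I$ modulo $k$. It fixes all other positions.

**Lemma 5.1 (Factorization).** For every definable family $\pi$ there is a $Q\ge2$ such that, for each residue $r$ and all large $n=Qm+r$,
$$\pi_n=\eta_n\circ\prod_{p\text{ prime}}U_p([m])^{c_p}.$$
Here $\eta$ is a product of finitely many definable involutions. The integers $c_p$ depend only on $r$, and finitely many are nonzero. The family is neutral exactly when all $c_p$ vanish for every $r$.

The proof is in Appendix A.6. It also shows that definable involutions are neutral, so the neutral families are exactly their finite products.

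A definable involution $\iota$ is a bounded product of exchanges: apply Fact 3.3 to $\{(x,\iota(x)):x<\iota(x)\}$. A program can branch on the residue of $n$ and treat finitely many small sizes by fixed sequences of swaps. This proves Theorem 3.4(1). For part (3), it remains to implement $U_k(I)$ and its inverse for constant $k$.

### 5.3 Unshuffling

If $|I|\le k$, there is nothing to do. Otherwise choose $b\ge1$ and cut $I$ into blocks of length $kb$, the last possibly shorter. A loop maintains a prefix $P$ of $I$ to which $U_k(P)$ has been applied. It recursively unshuffles the next block $J$, and then rearranges $2k$ intervals to obtain $U_k(P\cup J)$. The inverse performs the same operations in reverse order.

Let $\lambda$ be the definable length function before the outermost unshuffle. The recursive function takes the endpoints of $I$ as parameters and changes
$$\mathrm{Jag}(I,\lambda)\quad\text{into}\quad\mathrm{Jag}(I,\lambda\circ U_k(I)^{-1}).$$
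The loop has input type $\mathrm{Jag}(I,\lambda\circ U_k(P)^{-1})$. For the recursive call, a pointer $p\boxplus0$ borrows the slots of $J$, whose length function is still $\lambda$, and an `alias` expression returns them. For the inverse, let $\lambda$ be the final length function and interchange the input and output types of the recursive function. All these types are definable and do not depend on $b$.

For part (3a), take $b=\lceil|I|/(2k)\rceil$, which gives two blocks of length at most $|I|/2+k$. Allocate one scratch array of $s_0$ null pointers. When $|I|\le s_0$, exchange $I$ with the scratch array and bring the rows back in the required order by $k$ exchanges. At most $s_0$ rows are loose. The recursion has $O(\log(2n/s_0))$ levels, each costing $O(n)$.

For part (3b), fix an integer $h\ge1/\varepsilon$, compute $B=\lceil n^{1/h}\rceil$ and its powers by repeated addition, and take $b=B^{h-j}$ at recursion level $j=1,\dots,h$. Each call has at most $B$ blocks, so each level costs $O(Bn)$. The depth is $O(h)$. This completes the proof of Theorem 3.4. ∎

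## 6 Discussion

**Dependence on the outer index.** On a rectangular matrix, a swap leaves the type unchanged. Jain's algorithm [5], written with swaps and run-time index tests, therefore has Presburger types and shuffles rectangular matrices in linear time. The same code runs safely on the triangular matrix. The slowdown comes from the feature that [1] adds: inner ownership that varies with the outer index.

**Scope of the assumptions.** The lower bounds survive any enlargement of the inference templates within Presburger arithmetic, including more cases and congruence guards. They do not cover nonlinear guards, which the declarative calculus permits. The bound on reference depth is used only to ensure that pointers into the spine are never stored in the heap. We have not determined the cost without it, nor the best exponent in Theorem 3.4(2b) for types of a given size.

## 7 Related Work

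**Ownership refinement types.** The systems of [1–3] come with soundness proofs and verifiers. Tanaka et al. also exhibit individual programs that their method cannot handle. Our lower bounds quantify over all programs for a task. We know of no earlier running-time lower bound caused by these type systems.

**The cost of language restrictions.** Pippenger [9] proved a logarithmic slowdown for pure Lisp on an online task involving permutations. Our question is modelled on his. In our setting mutation is allowed and the fast program is expressible. The restriction lies in the logic of its types.

**Permuting in place.** Fich et al. [7] study general permutations, and Ellis and Markov [4] and Jain [5] give linear-time shuffles. Splitting a shuffle by a rotation, as in Section 5.3, is a standard device that also appears in their shuffle algorithms. Yang et al. [6] factor shuffles into two involutions using digit reversal or modular inversion. Lemma 5.1 and the additivity of stretch show that no fixed number of Presburger-definable involutions suffices. The closest lower bound is that of Bender et al. [10], who prove that sorting by reversals, each charged its length, can cost $\Omega(n\log n)$. Our model also allows strided exchanges and arbitrary swaps, and constrains only the net effect of each call.

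**Invariants of rearrangements.** Stretch is an analogue of Kari's average drift for reversible cellular automata [12] and the average movement of reversible Turing machines [11]. A related characterization holds for interval exchanges, where the products of involutions are the maps with vanishing Sah–Arnoux–Fathi invariant [13]. Such invariants obstruct factorizations of bounded length or into restricted generators. Here every permutation factors into transpositions, and Lemmas 4.3 and 4.4 bound how quickly they can change the invariant.

## 8 Conclusion

For Presburger ownership guards and two-level references, we determined the cost of every definable permutation of the rows of a triangular matrix. One computable invariant separates linear time from $\Theta(n\log n)$ time in place, and the gap becomes polynomial under bounded stack depth. Permutations of higher-dimensional index sets remain open.

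## A Proofs

### A.1 Proof of Lemma 3.2

(1) For each slope $\sigma$, let $f_\sigma$ be the signed sum of the segments of slope $\sigma$ in the difference of the sketches. Segments of different slopes share at most one point, so $\sum_\sigma\|f_\sigma\|\le E+O(1)$. The stretches differ by $\sum_\sigma\log|\sigma|\sum_Pf_\sigma(P)$.

(2) Truncate both sketches to $[n]^2$. The relational composite $S;S'$ of two segments is empty, or is a segment with steps at most $K^2$ whose slope is the product of their slopes. The signed sum of these composites is within $O(s)$ of $\beta\circ\alpha$. For fixed $S$, the signed sum of $|S;S'|$ over $S'$ is $|S|+O(s)$, because the second sketch is within $Ks$ of a permutation of $[n]$. The symmetric statement holds for fixed $S'$. Expanding the logarithm of each product of slopes gives the claim. ∎

### A.2 Proof of Lemma 4.2

Consider the run of $\mathbf{let}\ x=f(n,p)\ \mathbf{in}\ x$, and let $\Gamma_{\rm fin}$ be the output environment of $f$. Call an environment *admissible* for a configuration of the run if it fits the configuration and types its expression with output $\Gamma_{\rm fin}$. Every configuration has one, by Fact 2.1(1). No pointer into the spine is stored in the heap, since that would require a reference of depth three.

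**No ownership is lost.** At the end, $\Gamma_{\rm fin}$ owns every cell of every row fully. By Fact 2.1(1,2), so does every admissible environment.

Types mention no reference variables. We may therefore delete from a derivation all reference variables, other than $p$, that are not free in the expression. The smaller environment is admissible, so the deleted variables owned no part of any row. Consequently:

> (∗) In an admissible environment, a row that is not loose is owned entirely by variables that point into the spine, through slots that point into that row.

Call a row *settled* if it is not loose and exactly one slot points into it. By (∗), each of the at least $n-s$ rows that are not loose occupies a slot. At most $s$ of them occupy two or more, so at most $2s$ rows are unsettled.

**Transpositions.** We maintain a bijection from rows to slots with the following invariant: a row into which some slot points is assigned such a slot. A write to slot $x$ can break the invariant only for the row $\rho$ that $x$ pointed into and the row $\rho'$ that it now points into. If they coincide, nothing changes.

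Otherwise, if $\rho$ was assigned $x$ and still occurs in a slot $y$, we interchange the assignments of $x$ and $y$. Then, if $\rho'$ occurred in no slot before the write, we assign it $x$ by a second interchange. Any other row displaced by these operations occurs in no slot, so the invariant is restored.

Each write thus yields at most two transpositions, and their total product is $\pi_n$. Take them as leaves, and take the calls during which some transposition occurs as inner nodes. A function body makes boundedly many calls and writes directly, so the degree is bounded. The size is at most $2T$ and the depth at most $d+1$. Transpositions are tame, so it remains to show that the permutation of each call is tame.

**The effect of a call.** By inversion and Fact 2.1(3), the configuration at a call has an admissible environment $(\Gamma_{\rm in},\Delta)$, where $\Gamma_{\rm in}$ is the instantiated input type of the callee. Inversion also shows that $(\Gamma_{\rm out},\Delta)$ types the continuation, where $\Gamma_{\rm out}$ is the instantiated output type together with the result.

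Apply Fact 2.1(1,2) to the body under $\Gamma_{\rm in}$. Every cell written during the call is either new or fully owned by $\Gamma_{\rm in}$, so $\Delta$ does not own it. By Fact 2.1(4), $\Delta$ remains satisfied with the same ownership map. Moreover, $\Gamma_{\rm out}$ fits the state after the return and owns no more of the old cells than $\Gamma_{\rm in}$ did. Hence $(\Gamma_{\rm out},\Delta)$ is admissible there.

Let $W$ be the set of slots fully owned by $\Gamma_{\rm in}$. Slots outside $W$ are not written, and $\Delta$ owns no slot in $W$. For a slot $i$, let $J_{\rm in}(i)$ be the set of inner indices at which some spine pointer in $\Gamma_{\rm in}$ has positive ownership through slot $i$. If this set is a nonempty finite interval, let $\mathrm{len}_{\rm in}(i)$ be its size; otherwise leave it undefined. Define $\mathrm{len}_{\rm out}$ from $\Gamma_{\rm out}$ in the same way.

If a row is settled at entry in a slot $i\in W$, then $\mathrm{len}_{\rm in}(i)$ is its length. Indeed, by (∗), $\Gamma_{\rm in}$ owns all its cells through slot $i$, and by satisfaction it owns no nonexistent cell. The same holds at exit. Put

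$$G=\{(i,i')\in W^2:\mathrm{len}_{\rm in}(i)=\mathrm{len}_{\rm out}(i')\}\ \cup\ \{(i,i):i\in[n]\setminus W\}.$$

Let $G^\circ$ consist of the pairs of $G$ that share neither their first nor their second coordinate with another pair of $G$.

The partial injection $G^\circ$ is defined by a Presburger formula in $n$, the integer arguments, and the offsets of the spine pointers. Here we use that ownership terms have finitely many values, so that membership in $W$ is a Boolean combination of guards. The formula depends only on the callee and on which of its arguments and result point into the spine. By Fact 3.3, $G^\circ$ is a $K$-sketch for a fixed $K$.

At least $n-4s$ rows are settled at both entry and exit. For each of them, the pair of its entry and exit slots lies in $G$. These rows have distinct lengths. Such a pair can therefore be missing from $G^\circ$ only if its length is a value of $\mathrm{len}_{\rm in}$ at one of the at most $4s$ other entry slots, or of $\mathrm{len}_{\rm out}$ at one of the at most $4s$ other exit slots. Thus $G^\circ$ shares at least $n-12s$ pairs with the permutation of the call. As $|G^\circ|\le n$, their distance is at most $24s$. ∎

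### A.3 A Cancellation Lemma

Both lower bounds use the following observation.

**Lemma A.1.** Consider a bipartite multigraph of bounded size with a real number $\delta_u$ at each vertex. Each edge $e$, from a left vertex $u$ to a right vertex $w$, has a slope $\sigma_e$ in a fixed finite set of nonzero rationals and a real mass $\mu_e$. Suppose that
$$|\delta_w|=|\sigma_e|\,|\delta_u|+O(M),\qquad \mu_e=O(|\delta_u|+M),$$
and that the masses at each vertex sum to $O(M)$. Then $\sum_e\mu_e\log|\sigma_e|=O(M)$.

*Proof.* We may assume that the graph is connected. Choose a spanning tree with root $o$. Define $h$ by $h_o=0$ and $h_w-h_u=\log|\sigma_e|$ on tree edges. Then $h$ takes values in a fixed finite set, and $|\delta_u|=\exp(h_u)|\delta_o|+O(M)$ for all $u$.

If $h_w-h_u=\log|\sigma_e|$ on every edge, regrouping the sum by vertices gives $O(M)$. Otherwise some edge gives $(\exp(h_w)-|\sigma_e|\exp(h_u))|\delta_o|=O(M)$, with a nonzero coefficient from a finite set. Then every $\delta_u$, and hence every $\mu_e$, is $O(M)$. ∎

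Below we twice prove the existence of a constant $C$ by considering a sequence of counterexamples with $C\to\infty$. The notation $O(\cdot)$ is then uniform along the sequence, and $A\gg B$ means $A/B\to\infty$. Only boundedly many lengths and distances occur. After passing to a subsequence, each of them is either $O(B)$ or $\gg B$ for the scale $B$ in question.

### A.4 Proof of Lemma 4.3

**Lemma A.2.** For every $K$ there is an $r\ge1$ such that, for every $m$, there is a $C$ with the following property. Let $Z=\alpha-\beta$ for permutations $\alpha,\beta$ of $[n]$. Let $Z=Z_1+\dots+Z_m$, where $Z$ and all $Z_i$ are balanced and $(K,s)$-tame. Put $\omega=\sum_i\|Z_i\|-\|Z\|$. Then at most $r$ indices satisfy $|\mathrm{str}(Z_i)|>C(\omega+s)$.

*Proof.* In a $K$-sketch, split parallel segments until they have equal steps, and then cut at all endpoints and crossings. Its support becomes a disjoint union of at most $K_1$ segments with steps at most $K_1$, on each of which the sketch is constant. Here $K_1$ depends only on $K$. Put $Q=K_1!$.

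For the sketch of $Z$, split these segments further, so that both components of every step are multiples of $Q$. Call the resulting segments *tracks*. Their number is at most some $K_2$ that depends only on $K$. We take $r=4K_2$.

Fix $m$, put $M=\omega+s$, and consider a sequence of counterexamples in which $r+1$ fixed indices have $|\mathrm{str}(Z_i)|\gg M$.

*Colours.* Regard the support of $Z$ as the edge set of a bipartite graph on two copies of $\mathbb Z$. Each vertex corresponds to a vertical or horizontal line. It is isolated, or it has one positive and one negative edge.

Call a point *dirty* if at least two of the $Z_i$ are nonzero there. Since $|Z|\le1$, there are at most $\omega$ dirty points, and $\sum_i|Z_i|$ totals at most $2\omega$ on them. On a line without dirty points, balance forces at most one $Z_i$ to be nonzero, and that $Z_i$ agrees with $Z$ on the line. Give the vertex colour $i$ in this case, and give all remaining vertices colour 0. The two ends of an edge then have the same colour, with $O(M)$ exceptions.

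By tameness, the set of vertices on whose line $Z_i$ is nonzero differs in $O(s)$ elements from a union of boundedly many progressions of step $Q$. Thus, on each residue class modulo $Q$ on either side, the colouring is piecewise constant with boundedly many pieces, up to $O(M)$ exceptions. Absorb pieces of length $O(M)$ into their neighbours, and merge adjacent pieces of equal colour. This recolours $O(M)$ vertices. Each class is now divided into boundedly many *runs* of length $\gg M$, and adjacent runs have different colours.

Mark a colour if one of its runs contains a coordinate of an endpoint of a track. At most $r$ colours are marked. We show that every unmarked colour $i\ge1$ has $\mathrm{str}(Z_i)=O(M)$, which is a contradiction.

*An unmarked colour.* Each track stays in one residue class on each side. Suppose that a track with step $(a,b)$ meets a left run $A$ of colour $i$. Its endpoints lie outside $A$, so it crosses all of $A$. Let $J$ be the portion of the track over $A$. Then $|J|=\operatorname{diam}(A)/a+O(1)\gg M$.

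Along the track, left and right colours disagree only $O(M)$ times. Hence $J$ meets a right run $B$ of colour $i$. This run is unique, because two such runs would enclose a whole run of another colour. The track crosses all of $B$, over a portion $J'$. By the symmetric argument, $A$ is the only left run of colour $i$ that $J'$ meets. The colours therefore disagree throughout $J\triangle J'$. It follows that $|J\triangle J'|=O(M)$ and
$$\operatorname{diam}(B)=|b/a|\operatorname{diam}(A)+O(M).$$

Form a graph on the runs of colour $i$, with $\delta$ the diameter. Give it one edge from $A$ to $B$ for each such crossing, with mass $|J|$ times the value of the sketch on the track. Since $Z$ is balanced, the masses at each run sum to $O(M)$.

Up to distance $O(M)$, the chain $Z_i$ is the restriction of $Z$ to the left runs of colour $i$, and hence the weighted sum of the portions $J$. Lemmas 3.2(1) and A.1 give $\mathrm{str}(Z_i)=O(M)$. ∎

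*Proof of Lemma 4.3.* Fix a sketch at each node $v$. With sums over the children $c$ of $v$, define
$$z_v=(\alpha_v-\mathrm{id})-\sum_c(\alpha_c-\mathrm{id}),\qquad \varphi_v=\mathrm{str}(\alpha_v)-\sum_c\mathrm{str}(\alpha_c).$$
Lemma 3.2 gives $|\varphi_v|\le C_0s$. All constants in this proof depend only on $K$.

*Total weight.* Let $V_v$ be the set of positions moved by some leaf below $v$. For an inner node, let $O_v$ be the set of positions that lie in $V_c$ for at least two children. If neither $x$ nor any $\alpha_c(x)$ lies in $O_v$, then at most one child affects $x$, and $z_v(x,\cdot)=0$. Hence $\|z_v\|=O(|O_v|)$. The inequalities $|O_v|\le\sum_c|V_c|-|V_v|$ telescope over the tree, so
$$\sum_v\|z_v\|=O(\text{size}).\tag{1}$$

*Contexts.* For a connected set $X$ of nodes, put
$$Z(X)=\sum_{v\in X}z_v,\qquad \varphi(X)=\sum_{v\in X}\varphi_v,\qquad E(X)=\sum_{v\in X}\|z_v\|-\|Z(X)\|\ \ge0 .$$
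A *hole* of $X$ is a node outside $X$ whose parent is in $X$. A *context* is a connected set with at most one hole. For a context, the sums telescope to $Z(X)=\alpha'-\beta'$ and $\varphi(X)=\mathrm{str}(\alpha')-\mathrm{str}(\beta')$. Here $\alpha'$ is the permutation at the top node, and $\beta'$ is the permutation at the hole, or the identity if there is none.

For contexts and for single nodes, $Z(X)$ is balanced and $(K',s)$-tame for a fixed $K'$, with a sketch of stretch $\varphi(X)$. Let $r$ be the constant of Lemma A.2 for $K'$.

*Splitting a context.* Let $X$ be a context with $F=|\varphi(X)|\ge Cs$, where $C$ is sufficiently large. Put $\theta=F/((K+1)(r+1))$, so that $\theta\ge C_0s$.

Repeatedly choose a lowest remaining node of $X$ whose remaining descendants in $X$, including itself, have $|\varphi|\ge\theta$ in total. Remove that set. Each removed set has $|\varphi|\le(K+1)\theta$. After at most $r$ removals the rest still has $|\varphi|\ge\theta$, so we can remove $r+1$ sets.

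Mark the $r+1$ chosen nodes and the parent of the hole, if there is one. Close the marked set under lowest common ancestors. Every component of the unmarked part of $X$ is then a context, since two holes would have their lowest common ancestor in the component. These components and the marked single nodes partition $X$ into at most $m=2(K+1)(r+2)+1$ pieces $X_i$.

Each removed set is a union of pieces, so at least $r+1$ pieces have $|\varphi(X_i)|\ge\theta/m$. Lemma A.2 gives $\theta/m=O(\omega+s)$ for $\omega=\sum_i\|Z(X_i)\|-\|Z(X)\|$. For sufficiently large $C$, it follows that $\omega\ge c_1F$ with $c_1>0$. Thus
$$E(X)=\omega+\sum_iE(X_i)\ \ge\ c_1F+\sum_iE(X_i).\tag{2}$$

*Induction.* Let $g(F)=F\max\{0,\log(F/(Cs))\}$, a convex nondecreasing function with $g(0)=0$. We prove
$$E(X)\ge\frac{c_1}{\log m}\,g(|\varphi(X)|)$$
for contexts and single nodes, by induction on $|X|$. The claim is trivial when $|\varphi(X)|\le Cs$, which includes single nodes. Otherwise $\sum_i|\varphi(X_i)|\ge F$, and convexity gives
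$$\sum_ig(|\varphi(X_i)|)\ge m\,g(F/m)\ge g(F)-F\log m .$$
Together with (2), this completes the induction. Apply the claim to the whole tree and use (1). ∎

### A.5 Proof of Lemma 4.4

Let $\alpha_t$ be the composite of the last $t$ leaves. The leaves after a given leaf are covered by the later siblings of the nodes on its path, and there are at most $dK$ such siblings. By Lemma 3.2(2), after enlarging $K$, every $\alpha_t$ is $(K,s)$-tame. Also $\|\alpha_t-\alpha_{t'}\|\le4|t-t'|$.

Put $Q=K!$ and $s_1=Ks$. We now use sketches whose steps have the form $(Q,b)$ with $0<|b|\le KQ$, so that parallel segments have equal steps. A segment with sign $\epsilon$, first point $P$, step $u$, and $\ell$ points has two *ends*: one at $P$ with sign $\epsilon$, and one at $P+\ell u$ with sign $-\epsilon$. They are its jumps along the *lattice line* $P+\mathbb Zu$. Conversely, ends whose signs sum to zero on each lattice line can be paired into segments.

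A *$\lambda$-outline* of a permutation consists of such a sketch within distance $\lambda$ of it and two sets of integers, the *left* and *right cuts*. For every end $(x,y)$, there must be a left cut within $\lambda$ of $x$ and a right cut within $\lambda$ of $y$. The *size* of the outline is its number of segments plus its number of cuts.

Let $N_\lambda(\alpha)$ be the least size of a $\lambda$-outline. It is nonincreasing in $\lambda$. Splitting the segments of a $K$-sketch shows that $N_{s_1}(\alpha)\le L:=5KQ$ for every $(K,s)$-tame $\alpha$.

**Lemma A.3.** There is a $C\ge1$, depending only on $K$, with the following property. Let $\alpha,\alpha'$ be $(K,s)$-tame permutations of $[n]$, and let $M,T\ge s_1$. If $\|\alpha-\alpha'\|\le4T$ and
$$N_M(\alpha),\ N_M(\alpha')\ \le\ N_{CT}(\alpha),$$
then $|\mathrm{str}(\alpha)-\mathrm{str}(\alpha')|\le CM$.

*Proof.* If $M\ge T$, this follows from Lemma 3.2(1). Otherwise take a sequence of counterexamples, with smallest $M$-outlines of $\alpha$ and $\alpha'$. Both are $O(T)$-outlines of $\alpha$. By the hypothesis, neither can be turned into a smaller $O(T)$-outline of $\alpha$. Each therefore has two properties:

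- (a) Cuts on the same side are $\gg T$ apart, since otherwise one could be dropped.
- (b) Ends of opposite signs on the same lattice line are $\gg T$ apart, since otherwise both could be dropped.

As in Lemma 3.2(1), the contributions of the two sketches along each lattice line differ by $O(T)$ in norm. Group the ends of both sketches on that line into clusters of diameter $O(T)$, separated by gaps $\gg T$. The two contributions are constant, and hence equal, on each gap. They therefore have the same net jump across each cluster.

By (b), the ends of one sketch in a cluster all have the same sign. We can thus match each end $e$ of the first sketch bijectively with an end $e'$ of the second, of the same sign $\epsilon_e$, such that
$$e'=e+t_e(Q,b_e),\qquad t_e=O(T).$$

Let $x_e,y_e$ be the cuts near $e$, and let $x'_e,y'_e$ be the cuts near $e'$. By (a), $x'_e$ is the only left cut of the second outline within $O(T)$ of $x_e$. The displacement $\delta_{x_e}=x'_e-x_e$ therefore depends only on the cut $x_e$. The same holds on the right, and
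$$\delta_{x_e}=Qt_e+O(M),\qquad\delta_{y_e}=b_et_e+O(M).$$

The difference of the sketches is a sum of segments, one from each $e$ to $e'$, with signed cardinality $\mu_e=\epsilon_et_e$. By (a), a suitable strip of width $O(T)$ around a cut contains the segments attached to that cut and meets no others. The difference of the sketches is within $2M$ of the balanced chain $\alpha-\alpha'$, so the masses at each cut sum to $O(M)$.

Apply Lemma A.1 with the cuts as vertices and the ends as edges. It gives $\sum_e\mu_e\log|b_e/Q|=O(M)$. This sum is the difference of the stretches of the two sketches. By Lemma 3.2(1), $\mathrm{str}(\alpha)-\mathrm{str}(\alpha')=O(M)$, a contradiction. ∎

*Proof of Lemma 4.4.* We prove the following by induction on $j=0,\dots,L$.

> Let $T\ge s_1$. On any interval of indices of length at most $T$ throughout which $N_{CT}(\alpha_t)\ge L-j$, the stretch changes by $O\big(s_1(T/s_1)^{j/(j+1)}\big)$.

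For $j=0$, apply Lemma A.3 with $M=s_1$.

For $j\ge1$, put $M=s_1(T/s_1)^{j/(j+1)}$. Call an index $t$ *simple* if $N_{CM}(\alpha_t)\le L-j$. Between the first and last simple indices, if there are any, the stretch changes by $O(M)$. This is Lemma A.3 with $CM$ in place of $M$.

The remaining indices form at most two intervals on which $N_{CM}\ge L-(j-1)$. Cut them into $O(T/M)$ intervals of length at most $M$ and apply the induction hypothesis. Each step between consecutive intervals contributes $O(s_1)$, by Lemma 3.2(1). The total change is
$$O\Big(M+\frac TM\,s_1\,(M/s_1)^{(j-1)/j}\Big)=O(M),$$
as required.

For $j=L$ the hypothesis on $N$ is vacuous. Taking $T$ to be the larger of $s_1$ and the size of the schedule gives $F=O\big(s_1(T/s_1)^{L/(L+1)}\big)$. When $F/s$ is sufficiently large, $T$ must be the size, and it is $\Omega\big(F(F/s)^{1/L}\big)$. ∎
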